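# The exact order of composed contingent multiplier rules for nonconvex set-valued vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composed contingent epiderivatives arise from taking the contingent cone of an epigraph repeatedly. We determine how many repetitions are needed to obtain a Fritz John multiplier when no convexity is assumed. Let the ordering cones be solid, let the decision space have finite dimension $n$, and let the image space be a separable or Asplund Banach space. Then order $n+2$ suffices at every weakly efficient solution. For finite-dimensional semialgebraic problems under a generic affine perturbation, order $\lfloor n/2\rfloor+2$ suffices at all solutions. If such a problem has $m$ criteria and is of mixed type, a class containing set-valued optimization problems and vector variational inequalities, then the generic bound is $\min\{n+2,\lfloor m/2\rfloor+1\}$, whatever the number of constraints. For $m\ge2$ all three bounds are attained. In particular, the second-order rule is generically valid for all semialgebraic mixed problems with $m$ criteria if and only if $m\le3$.

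**MSC:** 90C46; 49J53; 90C29; 14P10

**Keywords:** set-valued vector equilibrium problems; composed contingent epiderivatives; nonconvex multiplier rules; linearized M-stationarity; generic optimality conditions

## 1 Introduction

Multiplier rules for vector equilibrium problems usually come from a separation theorem, and so require some form of convexity. Gong [1] obtained such rules for cone-convex data. Li *et al.* [2] studied set-valued optimization problems through the contingent cone of a contingent cone. Wang *et al.* [3] used this cone to define the second-order composed contingent epiderivative. They proved primal necessary conditions for arbitrary set-valued vector equilibrium problems and a Fritz John rule for cone-convex ones.

A composed cone is determined by the first contingent cone, so it does not measure curvature. It can, however, admit a separating functional when the first cone does not. Iterated constructions of this kind occur in the lexicographic derivatives of Nesterov [4] and the lexicographic tangents of Roshchina and Tunçel [5].

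The closest work to ours is that of Gfrerer [6]. For finite-dimensional scalar programs with a closed constraint set, and under constraint qualifications, he proved that some iterated tangent cone carries a multiplier. The resulting condition is sharper than M-stationarity. His bound on the number of iterations grows with the dimension. He reported that very few iterations sufficed in many examples, and left the true number as a question for further research [6, Section 4]. For scalar problems it is also known that degeneracy is exceptional: see Scholtes and Stöhr [7] for complementarity constraints and Drusvyatskiy *et al.* [8] for semialgebraic data.

We determine the required order for set-valued vector equilibrium problems with solid cones. With $n\ge1$ variables and $m\ge2$ criteria, the exact values are as follows.

| Class of finite-dimensional problems | Least order that suffices at all solutions |
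|---|---|
| arbitrary | $n+2$ |
| semialgebraic, generically perturbed | $\lfloor n/2\rfloor+2$ |
| semialgebraic of mixed type, generically perturbed | $\min\{n+2,\lfloor m/2\rfloor+1\}$ |

The upper bound in the first line adapts the iteration of [6], and we prove it for separable or Asplund image spaces. The matching example shows that Gfrerer's dimension bound can be lowered by at most one in general.

The other two lines are the main results. They follow from sharp estimates which say that every composition beyond the second costs two dimensions in the space of perturbations. For mixed problems this gives a bound that depends only on the number of criteria. It identifies the second-order epiderivative of [3] as the one that is generically needed for two or three criteria.

Section 2 fixes the problems and recalls some tools. Section 3 studies composed cones and proves the main dimension estimate. Section 4 derives the multiplier rules and shows that their orders are optimal.

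## 2 Preliminaries and notations

Let $X$, $Y$, $Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interiors, where $Y\ne\{0\}$. Put $W=Y\times Z$ and $P=C\times D$, and let $\pi:X\times W\to W$ be the projection. The dual cone of $P$ is $P^*=C^*\times D^*$. We write $\mathcal L(X,W)$ for the space of continuous linear maps and $|\cdot|$ for a Euclidean norm. Cones contain the origin and need not be convex.

Let $E\subset X$. Let $F:E\times E\to2^Y$ and $G:E\to2^Z$ have nonempty values, with $0\in F(x,x)$ for all $x\in E$. Put $F_{x_0}=F(x_0,\cdot)$ and $K=\{x\in E: G(x)\cap(-D)\ne\emptyset\}$. The choice $Z=\{0\}$ gives unconstrained problems.

**Definition 2.1** (see [3]) A point $x_0\in K$ is a weakly efficient solution of the constrained set-valued vector equilibrium problem (CSVVEP) if
$$F_{x_0}(K)\cap(-\operatorname{int}C)=\emptyset.\tag{1}$$

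**Definition 2.2** Let $\Phi:E\to2^Y$ have nonempty values. Let $B:X\times X\to Y$ be such that $B(x,x)=0$ and $B(x,\cdot)$ is Fréchet differentiable at $x$, for every $x$. A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in\Phi(x_0)$ is a weakly efficient solution of the mixed problem (MSVVEP) if (1) holds for
$$F_{x_0}(x)=\Phi(x)-y_0+B(x_0,x).$$

Set-valued optimization is the case $B=0$. Vector variational inequalities over $K$ are the case where $\Phi=\{0\}$ and $B(x_0,\cdot)$ is affine. For both problems we write
$$\operatorname{epi}(F_{x_0},G)=\{(x,y,z):x\in E,\ y\in F_{x_0}(x)+C,\ z\in G(x)+D\}.$$

The contingent cone of a set $S$ at $\omega\in S$ is
$$T(S,\omega)=\{v:\ \exists\, t_i\downarrow0,\ v_i\to v \text{ with } \omega+t_iv_i\in S\}.$$
It is a closed cone. The lineality space of a cone $Q$ is $\operatorname{lin}Q=\{v:Q+\mathbb Rv\subset Q\}$.

**Lemma 2.1** *Let $W$ be a separable or Asplund Banach space, and let $S\ne W$ be a nonempty closed subset. Then there are $w\in S$ and $\lambda\in W^*\setminus\{0\}$ with $\lambda\ge0$ on $T(S,w)$.*

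*Proof* In an Asplund space, $S$ has a nonzero Fréchet normal at some point [9, Corollary 2.21], and we take its negative.

In a separable space, choose an equivalent Gâteaux smooth norm and a point $a\notin S$. By the smooth variational principle [10], there is a Gâteaux differentiable function $g$ with Lipschitz constant less than $1$ such that $\|\cdot-a\|+g$ attains its minimum over $S$ at some $w$. The derivative $\lambda$ of this sum at $w$ is nonzero. Since the sum is Lipschitz, $\lambda\ge0$ on $T(S,w)$. □

We use the following facts about semialgebraic sets (see [11]).

- **(S1)** A set defined from semialgebraic data by a first-order formula is semialgebraic.
- **(S2)** A bounded semialgebraic function on $(0,1)$ has a limit at $0$.
- **(S3)** A semialgebraic set of dimension $d$ contains a $d$-dimensional $C^1$ submanifold, and its closure has dimension $d$.
- **(S4)** Semialgebraic maps do not raise dimension, and injective ones preserve it. If all fibres have dimension at most $e$, then the dimension of the domain exceeds that of the image by at most $e$.

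The empty set has infinite codimension. A property is *generic* if it holds outside a semialgebraic set of positive codimension. It then holds on an open dense set of full measure.

## 3 Higher-order composed contingent epiderivatives

**Definition 3.1** Let $Q\subset X\times W$ be a closed cone. A *chain* starting at $Q$ consists of cones and directions
$$Q_1=Q,\qquad d_j\in Q_j,\qquad Q_{j+1}=T(Q_j,d_j)\quad(1\le j<r).$$
A *multiplier of order $r$* is a functional $\lambda\in W^*\setminus\{0\}$ that is nonnegative on $\pi(Q_r)$ for some chain. The least such $r$ is denoted by $\operatorname{ord}Q$, with $\operatorname{ord}Q=\infty$ if there is none.

Since $T(Q_r,0)=Q_r$, a multiplier of order $r$ is also one of every higher order.

**Definition 3.2** Let $H:E\to2^W$, let $\omega$ belong to its $P$-epigraph, and consider a chain starting at $T(\operatorname{epi}H,\omega)$. The *$r$th-order composed contingent epiderivative* of $H$ is
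$$D^{(r)}H_+(\omega,d_1,\dots,d_{r-1})(x)=\{w\in W:(x,w)\in Q_r\}.$$

For $r=2$ this is the construction of [3, Definition 3.2]. We begin with some elementary properties; part (i) is essentially [6, Lemma 5].

**Proposition 3.1** *Let $Q\subset X\times W$ be a closed cone and $d\in Q$.*

(i) *$\operatorname{lin}Q+\mathbb Rd\subset\operatorname{lin}T(Q,d)$.*

(ii) *$T(Q,\alpha d+l)=T(Q,d)$ for $\alpha>0$ and $l\in\operatorname{lin}Q$.*

(iii) *$\pi(T(Q,d))\subset\operatorname{cl}\big(\pi(Q)-\mathbb R_+\pi(d)\big)$.*

(iv) *If $S+(\{0\}\times P)\subset S$, then every contingent cone of $S$ has the same property.*

*Proof* Let $d+t_iv_i\in Q$ with $t_i\downarrow0$ and $v_i\to v$. For $\gamma\in\mathbb R$, $l\in\operatorname{lin}Q$ and large $i$, we have $(1+\gamma t_i)(d+t_iv_i)+t_il\in Q$. Hence $v+\gamma d+l\in T(Q,d)$, which proves (i). Also $v_i\in Q-d/t_i$, which proves (iii). Part (ii) holds because $v\mapsto\alpha v+l$ maps $Q$ onto itself. Part (iv) is immediate from the definition. □

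We call $Q$ *critical* if $\pi(Q)$ is not dense in $W$, and we call a vector $d$ *horizontal* if $\pi(d)=0$.

**Proposition 3.2** *Let $\dim X=n<\infty$, let $W$ be a separable or Asplund Banach space, and let $Q$ be a critical closed cone.*

(i) *If every horizontal vector of $Q$ lies in $\operatorname{lin}Q$, then $\operatorname{ord}Q\le2$.*

(ii) *In every case, $\operatorname{ord}Q\le n+2$.*

*Proof* (i) We first show that $\pi(Q)$ is closed. Let $X_1$ be a complement in $X$ of $\{u:(u,0)\in\operatorname{lin}Q\}$. Let $(u_i,w_i)\in Q$ and $w_i\to w$. We may assume $u_i\in X_1$. If $(u_i)$ were unbounded, a subsequence of $(u_i,w_i)/\|u_i\|$ would converge to some $(u,0)\in Q$ with $0\ne u\in X_1$, contrary to the hypothesis. So $(u_i)$ has a convergent subsequence, and $w\in\pi(Q)$.

Now apply Lemma 2.1 to $\pi(Q)$, obtaining $w$ and $\lambda$. Choose $d\in Q$ with $\pi(d)=w$. Then $\pi(T(Q,d))\subset T(\pi(Q),w)$, so $\lambda$ is a multiplier of order $2$.

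(ii) Start with $Q_1=Q$. As long as $Q_j$ contains a horizontal vector $d_j\notin\operatorname{lin}Q_j$, put $Q_{j+1}=T(Q_j,d_j)$. By Proposition 3.1(iii), all these cones are critical. By Proposition 3.1(i), the dimension of $\operatorname{lin}Q_j\cap(X\times\{0\})$ increases at each step. The process therefore stops at some $j\le n+1$, and (i) gives $\operatorname{ord}Q\le j+1$. □

We next construct cones for which no choice of directions shortens this process. The nesting resembles the examples of large singularity degree in semidefinite programming [12].

Let $0\le k\le n$ and $m\ge2$. Write the points of $X=\mathbb R^n$ as $x=(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$, and those of $W=\mathbb R^m$ as $(s,\tau,\sigma)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$. For $1\le j\le k+1$, define
$$\rho_i(u,\tau)=|(u_i,\dots,u_k,\tau)|-u_i,\qquad h_j(u,\tau)=\frac1{k+1}\sum_{i=j}^k\rho_i(u,\tau)-|\tau|.\tag{2}$$
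Each $h_j$ is $1$-Lipschitz in $\tau$ and satisfies $h_j\ge-|\tau|$. Given $a',b'\in\mathbb R^{n-k}$ with $|a'|+|b'|<1$, put
$$g_j(x,s,\tau)=h_j(u,\tau-a'\cdot v)+b'\cdot v+|v|.\tag{3}$$
Then $g_j\ge-|\tau|$ as well.

**Proposition 3.3** *The cone $\operatorname{epi}g_1=\{\sigma\ge g_1(x,s,\tau)\}$ has order $k+2$.*

*Proof* Let $g$ be a difference of continuous sublinear functions. Its directional derivative at any point is again such a difference. The contingent cone of $\operatorname{epi}g$ at a boundary point is the epigraph of that derivative, and at an interior point it is the whole space.

Call $g$ *descending* if there is $\bar x\in X$ such that
$$g(x+t\bar x,s,\tau)\le g(x,s,\tau)-t\quad\text{for all }(x,s,\tau)\text{ and all }t\ge0.$$
This property passes to directional derivatives, and it implies $\pi(\operatorname{epi}g)=W$. Hence a chain that reaches a descending epigraph, or the whole space, yields no multiplier from then on.

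Let $j\le k$. We compute the directional derivative of $g_j$ at a point $(u,v,s,\tau)$. Put $\xi=(u_j,\dots,u_k,\tau)$.

Case 1: $v\ne0$. The derivative of the last term of (3) is linear and decreases at rate $1$ along $-v/|v|$. The other terms change at rate at most $|a'|+|b'|<1$ in this direction. So the derivative is descending.

Case 2: $v=0$ and $\xi=0$. The derivative is $g_j$.

Case 3: $v=0$ and $\xi$ is a positive multiple of $(1,0,\dots,0)$. Then $\rho_j$ has zero gradient, and all the variables on which $h_{j+1}$ depends vanish. The derivative is $g_{j+1}$.

Case 4: $v=0$ and $\xi$ is any other vector. Then $\rho_j$ is differentiable, with $\partial\rho_j/\partial u_j=u_j/|\xi|-1<0$. No other term depends on $u_j$, so the derivative is descending.

It follows that, for $r\le k+1$, the cone $Q_r$ of any chain is the whole space, a descending epigraph, or $\operatorname{epi}g_j$ with $j\le r$. The section $x=0$ of $\operatorname{epi}g_j$ is
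$$\Big\{(s,\tau,\sigma):\ \sigma\ge-\frac{j}{k+1}|\tau|\Big\},$$
whose convex hull is $W$. Thus there is no multiplier of order $k+1$.

On the other hand, $k$ steps of Case 3 lead to $g_{k+1}$. Its derivative at the point $x=0$, $s=0$, $\tau=1$ is $-\tau+(a'+b')\cdot v+|v|\ge-\tau$. Hence $\lambda(s,\tau,\sigma)=\tau+\sigma$ is a multiplier of order $k+2$. □

We now show that such cones are rare. The first step is a semialgebraic form of the dimension reduction principle of geometric measure theory (compare [13]).

**Proposition 3.4** *Let $S\subset\mathbb R^N$ be semialgebraic. For every integer $\ell\ge0$,*
$$\dim\{\omega\in S:\ \dim\operatorname{lin}T(S,\omega)\le\ell\}\le\ell.$$

*Proof* The set is semialgebraic by (S1). If the assertion fails, it contains a $C^1$ manifold $M$ of dimension greater than $\ell$. For $\omega\in M$ and $t>0$, put
$$\delta_t(\omega,v)=\operatorname{dist}(\omega+tv,S)/t\le|v|.$$
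By compactness, the lower limit of $\delta_t(\omega,v)$ as $t\downarrow0$ is $\operatorname{dist}(v,T(S,\omega))$. By (S2), it is a limit.

Fix $v\in\mathbb Q^N$ and a positive integer $i$. The relatively closed sets
$$\{\omega\in M:\ |\delta_t(\omega,v)-\delta_{t'}(\omega,v)|\le1/i\ \text{ for }0<t,t'\le1/p\},\qquad p=1,2,\dots,$$
cover $M$. By Baire's theorem, the union of their interiors is open and dense in $M$. Choose a point $\omega$ that lies in this union for every $v$ and $i$. Each $\delta_{1/p}(\cdot,v)$ is continuous, so for every $v\in\mathbb Q^N$,
$$\delta_t(\omega',v)\to\operatorname{dist}(v,T(S,\omega))\quad\text{as }t\downarrow0\text{ and }\omega'\to\omega\text{ in }M.\tag{4}$$

Let $l$ be tangent to $M$ at $\omega$, and choose $\omega_t=\omega+tl+o(t)$ in $M$. Then $\delta_t(\omega_t,v)=\delta_t(\omega,v+l)+o(1)$, and (4) gives
$$\operatorname{dist}(v+l,T(S,\omega))=\operatorname{dist}(v,T(S,\omega)).$$
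By continuity this holds for all $v\in\mathbb R^N$. So $\operatorname{lin}T(S,\omega)$ contains the tangent space of $M$, a contradiction. □

For $L\in\mathcal L(X,W)$, put $Q^L=\{(x,w+Lx):(x,w)\in Q\}$ and
$$\mathcal E_r(Q)=\{L:\ Q^L\text{ is critical and }\operatorname{ord}Q^L>r\}.$$
In finite dimensions this set is defined from $Q$ by a first-order formula. So it is semialgebraic when $Q$ is, and it varies semialgebraically in semialgebraic families. We write $t_+=\max\{t,0\}$.

**Proposition 3.5** *Let $\dim X=n$ and $\dim W=q$ be finite. Let $Q$ be a closed semialgebraic cone with $\dim\operatorname{lin}Q=\ell$. Then, for every $r\ge1$,*
$$\operatorname{codim}\mathcal E_r(Q)\ge2(r-1)+2(\ell-q+2)_+.\tag{5}$$

*Proof* Fix a Euclidean structure on $X\times W$. For a chain $Q_1,\dots,Q_r$ starting at $Q$, put $\Lambda_j=\operatorname{lin}Q_j$ and $\ell_j=\dim\Lambda_j$. Call the chain *normalized* if each $d_j$ is a unit vector orthogonal to $\Lambda_j$. Let $\mathcal A$ be the semialgebraic set of all linear maps $A:X\times W\to W$ for which some normalized chain satisfies
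$$Ad_j\in A\Lambda_j\quad(1\le j<r),\qquad \dim A\Lambda_r\le q-2.\tag{6}$$

*Step 1: if $L\in\mathcal E_r(Q)$, then $A_L(x,w)=w+Lx$ belongs to $\mathcal A$.*

Run the process in the proof of Proposition 3.2(ii) on $Q^L$. It cannot stop at an index $j<r$, since that would give $\operatorname{ord}Q^L\le r$. Pull its first $r$ cones back by the linear isomorphism $(x,w)\mapsto(x,w+Lx)$. We obtain a chain starting at $Q$ such that $A_Ld_j=0$, $d_j\notin\Lambda_j$, and $A_L(Q_r)$ is not dense.

By Proposition 3.1(ii), we can normalize the directions without changing the cones. After this, $A_Ld_j\in A_L\Lambda_j$.

The cone $A_L(Q_r)$ is invariant under translations by $A_L\Lambda_r$. If this subspace contained a hyperplane, then $A_L(Q_r)$, being different from $W$, would lie in a half-space. This would give a multiplier of order $r$. Hence (6) holds.

*Step 2: counting chains.*

There are finitely many possible sequences $(\ell_1,\dots,\ell_r)$. Fix one, and put $\nu_j=\ell_{j+1}-\ell_j-1$. Given $d_1,\dots,d_{j-1}$, Proposition 3.4 shows that
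$$\{d\in Q_j:\ \dim\operatorname{lin}T(Q_j,d)=\ell_{j+1}\}$$
has dimension at most $\ell_{j+1}$. This set is invariant under positive scaling and under translations by $\Lambda_j$. So its unit vectors orthogonal to $\Lambda_j$ form a set of dimension at most $\nu_j$. By (S4), the normalized chains of the given type form a set of dimension at most $\sum_{j<r}\nu_j$.

*Step 3: counting maps.*

Fix such a chain. By Proposition 3.1(i), $\Lambda_r$ has an ordered basis consisting of the following blocks. Block $0$ is a basis of $\Lambda_1$. For $1\le j<r$, block $j$ consists of $d_j$ followed by $\nu_j$ vectors that complete a basis of $\Lambda_{j+1}$.

Given $A$, call a basis vector *dependent* if its image lies in the span of the images of its predecessors. Define its *cost* to be the codimension of that span in $W$. The images of basis vectors can be prescribed one after another. Hence the maps with a given pattern of dependent vectors form a set whose codimension is the sum of the costs.

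Suppose that $A$ satisfies (6), and put $\kappa_j=q-\dim A\Lambda_j$. Then every $\kappa_j$ and every cost is at least $2$. Block $0$ contains at least $(\ell-q+2)_+$ dependent vectors.

In block $j\ge1$, the vector $d_j$ is dependent and costs $\kappa_j$. Exactly $\kappa_j-\kappa_{j+1}$ of the other $\nu_j$ vectors are not dependent. The total cost of the block is therefore at least
$$\kappa_j+\nu_j-(\kappa_j-\kappa_{j+1})\ge\nu_j+2.$$
Thus the maps satisfying (6) for the fixed chain have codimension at least
$$2(\ell-q+2)_++\sum_{j<r}(\nu_j+2).$$
Together with Step 2 and (S4), this shows that $\operatorname{codim}\mathcal A$ is at least the right-hand side of (5).

*Step 4: returning to $L$.*

Conditions (6) are unchanged when $A$ is replaced by $RA$ with $R\in GL(W)$. By Step 1, $(R,L)\mapsto RA_L$ maps $GL(W)\times\mathcal E_r(Q)$ into $\mathcal A$, and this map is injective. So
$$q^2+\dim\mathcal E_r(Q)\le q(n+q)-\operatorname{codim}\mathcal A,$$
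which proves (5). □

## 4 The order of multiplier rules at weakly efficient solutions

For $x_0\in K$, the point $\omega_0=(x_0,0_Y,0_Z)$ lies in $\operatorname{epi}(F_{x_0},G)$. Put
$$Q(x_0)=T(\operatorname{epi}(F_{x_0},G),\omega_0).$$
The *order* of a solution is $\operatorname{ord}Q(x_0)$. In the mixed problem this cone also depends on $y_0$. Our base point corresponds to the choice $z_0=0$ in [3] after replacing $G$ by $G+D$, which changes neither the problem nor the epigraph. Other choices of $z_0$ are treated in Remark 4.1.

**Theorem 4.1** *Let $\dim X=n<\infty$, and let $Y\times Z$ be a separable or Asplund Banach space. At every weakly efficient solution of (CSVVEP) or (MSVVEP) there are a chain of length $r\le n+2$ and functionals $\phi\in C^*$, $\psi\in D^*$, not both zero, such that*
$$\phi(y)+\psi(z)\ge0\quad\text{for all }(y,z)\in D^{(r)}(F_{x_0},G)_+(\omega_0,d_1,\dots,d_{r-1})(X).$$

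*Proof* We claim that
$$\pi(Q(x_0))\cap(-\operatorname{int}P)=\emptyset.\tag{7}$$
Otherwise the epigraph contains a point $(x,y,z)$ with $y\in-\operatorname{int}C$ and $z\in-\operatorname{int}D$. Then $x\in K$ and $F_{x_0}(x)$ meets $-\operatorname{int}C$, contrary to (1).

So $Q(x_0)$ is critical, and Proposition 3.2 gives a multiplier $\lambda=(\phi,\psi)$ of order at most $n+2$. By Proposition 3.1(iv), every cone of the chain contains $\{0\}\times P$. Hence $\lambda\in P^*$. □

**Remark 4.1** Let $z_0\in G(x_0)\cap(-D)$, and let $Q$ be the contingent cone of the epigraph at $(x_0,0,z_0)$. The proof of (7) shows that $\pi(Q)$ misses the open set
$$(-\operatorname{int}C)\times(-\operatorname{int}D-\mathbb R_+z_0).$$
Put $d=(0,0,-z_0)\in Q$. By Proposition 3.1(iii), $\pi(T(Q,d))$ misses the same set. Proposition 3.2 now gives a multiplier of order at most $n+3$ at $(x_0,0,z_0)$. It satisfies $\psi(z_0)=0$ by Proposition 3.1(i). This is a counterpart of [3, Theorem 4.5] without convexity.

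With the first direction prescribed, the rule characterizes the primal condition (7). For disjunctive programs a characterization of this kind is due to Gfrerer [14].

**Theorem 4.2** *Let the spaces be as in Theorem 4.1, and let $x_0\in K$. Then (7) holds if and only if every $d_1\in Q(x_0)$ with $\pi(d_1)\in-P$ is the first direction of a chain that carries a multiplier of order at most $n+3$.*

*Proof* Suppose that (7) holds. By Proposition 3.1(iii) and (iv), we have $\pi(T(Q(x_0),d_1))\subset\operatorname{cl}\pi(Q(x_0))$. So Proposition 3.2 applies to $T(Q(x_0),d_1)$.

Conversely, let a chain with first direction $d_1$ carry a multiplier $\lambda$. Then $\lambda\in P^*\setminus\{0\}$, and $\lambda(\pi(d_1))=0$ by Proposition 3.1(i). Hence $\pi(d_1)\notin-\operatorname{int}P$. □

From now on, unless stated otherwise, all spaces are finite-dimensional, with $n=\dim X\ge1$ and $m=\dim Y$. We call (CSVVEP) *semialgebraic* if the set
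$$\{(x_0,\omega):x_0\in E,\ \omega\in\operatorname{epi}(F_{x_0},G)\}$$
is semialgebraic. We call (MSVVEP) *semialgebraic* if $\operatorname{epi}(\Phi,G)$ and $B$ are. Both conditions hold when all the data are semialgebraic.

An *affine perturbation* $(L,c)$, with $L=(L_Y,L_Z)\in\mathcal L(X,W)$ and $c\in Z$, replaces the data by
$$F_{x_0}(x)+L_Y(x-x_0),\qquad G(x)+L_Zx+c.$$
Let $\mathcal B_r$ be the set of perturbations for which the perturbed problem has a weakly efficient solution of order greater than $r$.

**Theorem 4.3** *For a semialgebraic problem and every $r\ge1$, the set $\mathcal B_r$ is contained in a semialgebraic set of codimension at least*

(i) *$2r-2-n$ for (CSVVEP);*

(ii) *$2r-m$ for (MSVVEP).*

*Proof* Put $q=m+\dim Z$. The space of perturbations has dimension $qn+\dim Z$. Let $(L,c)\in\mathcal B_r$, take a solution of order greater than $r$, and put $z=-L_Zx_0-c$. By (7), the contingent cone of the perturbed epigraph is critical.

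(i) The perturbed epigraph is an affine image of the original one. Its contingent cone at $\omega_0$ is $Q^L$, where
$$Q=T(\operatorname{epi}(F_{x_0},G),(x_0,0,z)).$$
Hence $L\in\mathcal E_r(Q)$. By Proposition 3.5 and (S4), the triples $(x_0,z,L)$ with this property form a semialgebraic set of dimension at most
$$n+\dim Z+qn-2(r-1).$$
Its image under $(x_0,z,L)\mapsto(L,-z-L_Zx_0)$ contains $\mathcal B_r$. This proves (i).

(ii) Put $\Omega=\operatorname{epi}(\Phi,G)$ and $\omega=(x_0,y_0,z)\in\Omega$. The perturbed epigraph is the image of $\Omega$ under the bijection
$$(x,y',z')\mapsto\big(x,\ y'-y_0+B(x_0,x)+L_Y(x-x_0),\ z'+L_Zx+c\big).$$
This map is differentiable at $\omega$, and its inverse is differentiable at $\omega_0$. Therefore
$$L+(\nabla_2B(x_0,x_0),0)\in\mathcal E_r(T(\Omega,\omega)),\tag{8}$$
where $\nabla_2$ denotes the derivative in the second variable.

By Proposition 3.4, the points $\omega\in\Omega$ with $\dim\operatorname{lin}T(\Omega,\omega)=\ell$ form a set of dimension at most $\ell$. By Proposition 3.5, the corresponding pairs $(\omega,L)$ satisfying (8) form a semialgebraic set of dimension at most
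$$\ell+qn-2(r-1)-2(\ell-q+2)_+\le qn+q-2r=(qn+\dim Z)-(2r-m).$$
There are finitely many values of $\ell$. Taking images under $(\omega,L)\mapsto(L,-z-L_Zx_0)$ completes the proof. □

Both estimates are exact, for every ordering cone and already without constraints.

**Theorem 4.4** *Let $m\ge2$, $Z=\{0\}$ and $1\le r\le n+1$. There are a semialgebraic problem (CSVVEP) and a subspace $\mathcal V\subset\mathcal L(X,Y)$ of codimension $(2r-2-n)_+$ such that every sufficiently small $L\in\mathcal V$ produces a weakly efficient solution of order $r+1$. The same holds for (MSVVEP), with codimension $(2r-m)_+$.*

*Proof* Choose a linear functional $\sigma$ that is positive on $C\setminus\{0\}$, and choose $e\in\operatorname{int}C$ with $\sigma(e)=1$. After scaling coordinates $\eta=(s,\tau)$ on $\ker\sigma$, we may assume
$$e=(0,1),\qquad C\subset\{(\eta,\sigma):\sigma\ge4|\eta|\}.$$
Then $\{\sigma\ge-3|\eta|\}$ misses $-\operatorname{int}C$. Moreover, the epigraph of a function that is $3$-Lipschitz in $\eta$ is stable under addition of $C$.

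Put $k=r-1$ and use the notation of (2) and (3). Write
$$L(u,v)=\big(S(u,v),\ a\cdot u+a'\cdot v,\ b\cdot u+b'\cdot v\big),$$
and assume $\|L\|<1/2$. Then $\|S\|<1/2$ and $|a'|+|b'|<1$.

*The problem (CSVVEP).* Let $E=X$, and let $J=(J_1,J_2):X\to\mathbb R^k\times\mathbb R^k$ be linear of maximal rank. Define
$$F(x_0,x_0+(u,v))=\{(s,\tau,\sigma):\ \sigma\ge h_1(u,\tau+J_1x_0\cdot u)-J_2x_0\cdot u+|v|\}.\tag{9}$$
Then $0\in F(x_0,x_0)$, and the problem is semialgebraic. Let $\mathcal V$ consist of the maps $L$ for which $(a,b)$ lies in the range of $J$. Its codimension is $(2k-n)_+$.

For $L\in\mathcal V$, choose $x_0$ with $Jx_0=(a,b)$. The perturbed epigraph is exactly $\omega_0+\operatorname{epi}g_1$. Since $g_1\ge-|\tau|$, the point $x_0$ is weakly efficient. By Proposition 3.3, its order is $k+2=r+1$.

*The problem (MSVVEP).* Let $E$ be the closed unit ball and $B=0$. Let $J=(J_1,J_2):\mathbb R^{m-2}\to\mathbb R^k\times\mathbb R^k$ be linear of maximal rank, with $\|J\|\le1$. Put $\Phi(x)=\{(\eta,\sigma):\sigma\ge\varphi(x,\eta)\}$, where
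$$\varphi(x,s,\tau)=h_1(u,\tau+J_1s\cdot u)-J_2s\cdot u+|v|+|x|^2.$$
For $x\in E$ this function is $3$-Lipschitz in $\eta$. So $\Phi(x)+C=\Phi(x)$, and the problem is semialgebraic. Define $\mathcal V$ as before. Its codimension is now $(2k-m+2)_+$.

For $L\in\mathcal V$, choose $s_0$ with $Js_0=(a,b)$. Take $x_0=0$ and $y_0=(s_0,0,0)\in\Phi(0)$. Then $\Phi(x)-y_0+Lx$ is the set $\{\sigma\ge\tilde\varphi(x,\eta)\}$, where
$$\tilde\varphi=h_1\big(u,\ \tau-a'\cdot v+J_1(s-Sx)\cdot u\big)-J_2(s-Sx)\cdot u+b'\cdot v+|v|+|x|^2.\tag{10}$$
This function differs from $g_1+|x|^2$ by at most $2|s-Sx|\,|u|$. Hence the contingent cone of its epigraph at the origin is $\operatorname{epi}g_1$. Also, for $x\in E$,
$$\tilde\varphi\ge-|\tau|-2|s|+(1-2\|S\|)|x|^2\ge-3|\eta|.$$
So $(x_0,y_0)$ is weakly efficient, and its order is $r+1$ by Proposition 3.3. □

**Corollary 4.1** *Under a generic affine perturbation of a semialgebraic problem, all weakly efficient solutions have order at most*
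$$\lfloor n/2\rfloor+2\ \text{ for (CSVVEP)},\qquad \min\{n+2,\lfloor m/2\rfloor+1\}\ \text{ for (MSVVEP)}.$$
*For every $n\ge1$ and $m\ge2$, neither these bounds nor the bound $n+2$ of Theorem 4.1 can be lowered.*

*Proof* The codimensions in Theorem 4.3 are positive for $r=\lfloor n/2\rfloor+2$ and $r=\lfloor m/2\rfloor+1$, respectively. Together with Theorem 4.1, this gives the bounds.

In Theorem 4.4, take $r=\lfloor n/2\rfloor+1$ and $r=\min\{n+1,\lfloor m/2\rfloor\}$, respectively. Then $\mathcal V$ is the whole space, so the bounds are attained for all small perturbations. The choice $r=n+1$, $L=0$ gives a solution of order $n+2$. □

**Remark 4.2** The generic value $\lfloor m/2\rfloor+1$ is also needed for single-valued objectives. Let $m\ge4$, and take the function $\varphi$ above with $n=k=\lfloor m/2\rfloor-1$. Consider the locally Lipschitz objective $f(x,\eta)=(\eta,\varphi(x,\eta))$ on $E\times\mathbb R^{m-1}$.

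A small perturbation $f+L_1x+L_2\eta$ equals $R(f+Lx)$, where $R(\eta,\sigma)=(\eta,\sigma)+L_2\eta$ and $L=R^{-1}L_1$. We may drop $R$ if we replace $C$ by $R^{-1}C$, which contains $e$ and lies in $\{\sigma\ge3|\eta|\}$. An affine change of variables turns $f+Lx-y_0$ into $(\eta,\tilde\varphi(x,\eta))$, with $\tilde\varphi$ as in (10). So the origin is weakly efficient.

By induction, the $j$th cone of any chain has the form
$$\{(x,\eta,y):y-(\eta,g(x,\eta))\in C'\}.$$
Here $g$ is a $(j-1)$-fold directional derivative of $g_1$, and $C'$ is a closed convex cone containing $e$. The projection of this cone to $Y$ contains $\pi(\operatorname{epi}g)$. By Proposition 3.3, the order is at least $k+2$.

**Remark 4.3** Take $k=n$ and $m=2$ in (2). Consider the program in $d=n+1$ variables
$$\text{minimize } t\quad\text{subject to }(x,0,t)\in\operatorname{epi}h_1.$$
The origin is a minimizer. The constraint is metrically subregular, because $h_1$ is Lipschitz and feasibility can be restored by raising $t$.

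A multiplier as in [6, Theorem 3], obtained with $\nu$ intermediate directions, gives a multiplier of order $\nu+2$ for $\operatorname{epi}h_1$. By Proposition 3.3, $\nu\ge d-1$. Thus the estimate $\nu\le d$ from [6] can be improved by at most one, even when the constraint set is a union of two convex cones.

**Remark 4.4** Neither semialgebraicity in Theorem 4.3(i) nor finite dimension of $X$ in Theorem 4.1 can be omitted.

For the first assertion, take $k=n$ in (9), and let $J:X\to\mathbb R^{2n}$ be a continuous surjection. Then every small $L$ produces a solution of order $n+2$.

For the second, let $X$ be any infinite-dimensional normed space. Choose a biorthogonal sequence $(e_i,e_i^*)$ with $\|e_i^*\|\le2^{-i}$. Put $u_i=e_i^*(x)$ and
$$h_j(x,\tau)=\sum_{i\ge j}2^{-i-1}\Big(\big(\tau^2+\sum_{l\ge i}u_l^2\big)^{1/2}-u_i\Big)-|\tau|.$$
Let $C=\{(\tau,\sigma):\sigma\ge4|\tau|\}$ and $F(x_0,x)=\{\sigma\ge h_1(x-x_0,\tau)\}$. Every $x_0\in X$ is weakly efficient. As in Proposition 3.3, each directional derivative of $h_j$ is $h_j$, is $h_{j+1}$, or is descending. Also $h_j(0,\tau)=-(1-2^{-j})|\tau|$. So there is no multiplier of any finite order.

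## 5 Conclusions

With solid ordering cones, a finite-dimensional decision space and a separable or Asplund image space, composed contingent epiderivatives give an exact Fritz John rule without convexity. The required order can be as large as $n+2$. For semialgebraic data, high order is confined to perturbations of large codimension, and for $m\ge2$ the estimates of this codimension are sharp. For generic semialgebraic problems of mixed type, one criterion needs only the first-order epiderivative, and two or three criteria need at most the second-order epiderivative of [3]. Each further pair of criteria can require one more composition, until the bound $n+2$ is reached.

## References

1. Gong, XH: Optimality conditions for vector equilibrium problems. J. Math. Anal. Appl. **342**, 1455-1466 (2008)
2. Li, SJ, Zhu, SK, Teo, KL: New generalized second-order contingent epiderivatives and set-valued optimization problems. J. Optim. Theory Appl. **152**, 587-604 (2012)
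3. Wang, Q, Lin, Z, Zeng, J, Peng, Z, Li, X: Second-order composed contingent epiderivatives and set-valued vector equilibrium problems. J. Inequal. Appl. (2014)
4. Nesterov, Y: Lexicographic differentiation of nonsmooth functions. Math. Program. **104**, 669-700 (2005)
5. Roshchina, V, Tunçel, L: Facially dual complete (nice) cones and lexicographic tangents. SIAM J. Optim. **29**, 2363-2387 (2019)
6. Gfrerer, H: Linearized M-stationarity conditions for general optimization problems. Set-Valued Var. Anal. **27**, 819-840 (2019). Numbering as in arXiv:1807.08480
7. Scholtes, S, Stöhr, M: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. **26**, 851-863 (2001)
8. Drusvyatskiy, D, Ioffe, AD, Lewis, AS: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513-534 (2016)
9. Mordukhovich, BS: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
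10. Deville, R, Godefroy, G, Zizler, V: A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions. J. Funct. Anal. **111**, 197-212 (1993)
11. van den Dries, L: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
12. Sturm, JF: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228-1248 (2000)
13. White, B: Stratification of minimal surfaces, mean curvature flows, and harmonic maps. J. Reine Angew. Math. **488**, 1-35 (1997)
14. Gfrerer, H: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. **24**, 898-931 (2014)
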